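\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{rmk}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{thme}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newcommand{\pf}{\textit{Proof:} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\title{\LARGE\bf The Minimal Data Rate for Boundary Control of
Reaction-Diffusion PDEs with Unknown Time-dependent Reactivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the number of bits per unit time needed to stabilize a one-dimensional reaction-diffusion PDE under Robin actuation. The reactivity is spatially uniform, but is otherwise an unknown bounded measurable function of time. The only sensor reads the state, without noise, at one end of the domain. The channel is error-free, its schedule is fixed in advance, and its rate is averaged over time. If $\bar\lambda$ is a uniform bound on the long-time averages of the reactivity and $\mu_n$ are the diffusion eigenvalues, the infimal rate for global decay like $e^{-\omega t}$ is proved to be $\sum_n(\bar\lambda+\omega-\mu_n)^+/\ln2$. This equals the classical rate for a known constant reactivity and a fully measured state. The scheme uses short input pulses, bursts of bits, and an event trigger that fires at zeros of the output. Under full-state measurement, a zero-order hold on a constant-rate serial link is also shown to attain the minimal rate, up to a factor that tends to one as the bound on the reactivity grows.
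\end{abstract}

\section{Introduction}
Event-triggered control saves communication by letting the behavior of the plant decide when to sample and when to act \cite{heemels}. The saving is usually measured by the number of control updates, and each update is allowed to carry a real number. A digital link carries finitely many bits. It is therefore natural to ask for the least amount of information with which a given plant can be stabilized.

Event-triggered boundary controllers for reaction-diffusion PDEs have been designed with full-state feedback \cite{espitia} and with observers \cite{observer}. Recent work treats observer-based designs for general infinite-dimensional linear systems \cite{baloul} and adaptive designs for unknown spatially varying coefficients \cite{yuan}. These works establish stability and exclude Zeno behavior. They do not identify the least communication that stability requires.

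Time-dependent reactivity has been handled by time-varying backstepping kernels \cite{smyshlyaev} and by event-triggered gain scheduling \cite{scheduling}. Gevrey-type conditions are avoided, for a class of such equations, in \cite{chen}. Our starting point is the work of Rathnayake and Diagne \cite{source}, who give an event-triggered boundary controller for a reactivity $\lambda(t)$. Their controller needs the full state, an analytic $\lambda$ whose derivatives are known, and a sufficiently large Robin coefficient.

For a known finite-dimensional linear plant, the minimal data rate is the sum of the real parts of the unstable eigenvalues \cite{nair,tatikonda}. The corresponding entropy formula in infinite dimensions is studied in \cite{hoock}. The optimal schemes run identical models of the plant at both ends of the channel, which is not possible when a coefficient varies in an unknown way. Rate conditions for uncertain discrete-time plants are given in \cite{martins,okano}, and they are tight mainly for first-order plants. To our knowledge, the minimal rate has not been determined for any parabolic PDE with an unknown time-varying coefficient.

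In this paper, we determine it for the plant of \cite{source}, with $\lambda(t)$ unknown and merely measurable, and with one noise-free sensor at either end. Suppose that $|\lambda|\le D$ and that $\int_s^t\lambda-\bar\lambda(t-s)$ has a known upper bound. Theorem~\ref{main} shows that the infimal average rate for the decay rate $\omega$ is $H(\bar\lambda+\omega)$, where
\begin{equation}\label{H}
H(\nu)=\frac1{\ln2}\sum_{n\ge1}(\nu-\mu_n)^+ .
\end{equation}
Thus neither the ignorance of $\lambda$ nor the restriction to one sensor raises the rate, whatever the number of unstable modes. The lower bound is the classical volume argument, and the contribution is to attain it. The obstacle is that $\lambda$ multiplies the output by an unknown positive function, which hides the state. The zeros of the output are unaffected by this factor. We create such zeros with probing pulses, recover the state from their times, and cancel the unstable modes with pulses of graded precision. This scheme sends its bits in bursts. Theorem~\ref{serial} shows that, when the full state is measured and $\bar\lambda=D$, a zero-order hold on a serial link exceeds the minimal rate by a relative amount $O(\ln\ln D/\ln D)$ at most.

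Several ingredients are borrowed. Rescaling a quantizer is due to \cite{brockett}, and time-varying gains on output samples are used for nullification in \cite{artstein}. Level crossings appear in \cite{kofman,khojasteh}, where the timing of transmissions carries information. Here it carries none, because crossing times stay inside the encoder. Theorem~\ref{serial} uses the pole reflection of \cite{braslavsky} and an $\ell^1$ criterion familiar from sigma-delta modulation \cite{gunturk}.

Section II describes the plant and the channel and gives the lower bound. Section III constructs the event-triggered scheme. Section IV treats the serial link. An example and the conclusion follow in Sections V and VI.

\textit{Notation:} $\|\cdot\|$ is the norm of $L^2(0,1)$, $u[t]$ is the profile $u(\cdot,t)$, and $s^+=\max\{s,0\}$. A class-$\mathcal K$ function is continuous, increasing and zero at zero. The letter $C$ denotes positive constants that may change from line to line.

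\section{Boundary Control over a Finite-rate Channel}
Consider the system
\begin{subequations}\label{plant}
\begin{align}
u_t(x,t)&=\varepsilon u_{xx}(x,t)+\lambda(t)u(x,t),\\
u_x(0,t)&=0,\\
u_x(1,t)+qu(1,t)&=U(t),\\
y(t)&=u(\xi,t),
\end{align}
\end{subequations}
with $u[0]\in L^2(0,1)$. The constants $\varepsilon>0$, $q\ge0$ and the sensor position $\xi\in\{0,1\}$ are known. The function $\lambda$ is unknown.

\begin{ass}\label{A1}
The function $\lambda$ is measurable and satisfies
\begin{equation}
|\lambda(t)|\le D,\qquad \int_s^t\lambda\le\bar\lambda(t-s)+D_0
\end{equation}
for $0\le s\le t$, where $D>0$, $\bar\lambda\in[-D,D]$ and $D_0\ge0$ are known.
\end{ass}

\begin{rmk}
With $\bar\lambda=D$ and $D_0=0$, the assumption says only that $|\lambda|\le D$. It then covers every reactivity allowed in \cite{source}.
\end{rmk}

\subsection{Well-posedness issues}
The operator $-\varepsilon\partial_x^2$ with the homogeneous boundary conditions has simple eigenvalues $\mu_n=\varepsilon\beta_n^2$, $n\ge1$, where
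\begin{equation}\label{beta}
\beta_n\tan\beta_n=q,\qquad (n-1)\pi\le\beta_n<(n-\tfrac12)\pi .
\end{equation}
Its normalized eigenfunctions $\phi_n$ are multiples of $\cos\beta_nx$. The numbers $b_n=\varepsilon\phi_n(1)$ and $c_n=\phi_n(\xi)$ are bounded and bounded away from zero. We write $\psi_n=\int_0^1\psi\phi_n$ for the modes of $\psi$, and $\Pi_n$ for the orthogonal projection onto $E_n=\operatorname{span}\{\phi_1,\dots,\phi_n\}$. The modes of $u$ satisfy
\[
\dot u_n=(\lambda(t)-\mu_n)u_n+b_nU .
\]

Let $S(t)$ be the semigroup for $\lambda=0$, let $\Theta(t,s)=\exp\int_s^t\lambda$, and put
\[
b(t)=\sum_nb_ne^{-\mu_nt}\phi_n,\qquad g(t)=\sum_nb_nc_ne^{-\mu_nt}.
\]
For locally bounded $U$, the unique mild solution is
\begin{equation}\label{mild}
u[t]=\Theta(t,0)S(t)u[0]+\int_0^t\Theta(t,s)b(t-s)U(s)\,ds .
\end{equation}
The output is given by the same formula with $(S(t)u[0])(\xi)$ and $g$ in place of $S(t)u[0]$ and $b$. Near zero, $\|b(t)\|=O(t^{-1/4})$ and $g(t)=O(t^{-1/2})$. Hence $u[t]$ is continuous in $L^2$, and $y$ is continuous for $t>0$.

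We also use the classical observability estimate
\begin{equation}\label{obs}
\|S(1)\psi\|^2\le C\int_0^1|(S(t)\psi)(\xi)|^2dt,\quad \psi\in L^2(0,1).
\end{equation}
It follows from \cite{fattorini}, since the $\mu_n$ are separated and grow quadratically, and $\inf|c_n|>0$.

\subsection{The channel and the lower bound}
\begin{dfn}\label{coder}
A \emph{coder-controller} has three components.
\begin{enumerate}
\item (The schedule) Times $t_0<t_1<\cdots\to\infty$ and alphabets of finite sizes $L_i$, all fixed in advance.
\item (The encoder) At time $t_i$ it sends one symbol, determined by the measurements up to $t_i$.
\item (The decoder) On $[t_i,t_{i+1})$ it applies a bounded input, determined by the symbols sent up to $t_i$. Before $t_0$ it applies $U=0$.
\end{enumerate}
Its \emph{data rate} is
\[
R=\limsup_{t\to\infty}\frac1t\sum_{t_i\le t}\log_2L_i .
\]
It is \emph{$\omega$-stabilizing} if there is a class-$\mathcal K$ function $\alpha$ such that
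\begin{equation}\label{stab}
\|u[t]\|\le\alpha(\|u[0]\|)e^{-\omega t},\qquad t\ge0,
\end{equation}
for all $u[0]\in L^2(0,1)$ and all $\lambda$ satisfying Assumption~\ref{A1}.
\end{dfn}

The closed loop has a unique global solution, obtained from \eqref{mild} on one interval $[t_i,t_{i+1})$ after another.

\begin{prop}\label{lower}
Every $\omega$-stabilizing coder-controller has $R\ge H(\bar\lambda+\omega)$. This holds even if the encoder measures the full state and both ends know $\lambda$.
\end{prop}

\pf We follow \cite{nair,tatikonda}. Take $\lambda\equiv\bar\lambda$. Let $N$ be the number of $\mu_n<\bar\lambda+\omega$, and let $u[0]$ range over the unit ball of $E_N$. Two initial states that produce the same symbols up to time $t$ receive the same input. By \eqref{stab}, their $n$th modes differ by at most $2\alpha(1)e^{-(\bar\lambda+\omega-\mu_n)t}$. The ball is therefore covered by $\prod_{t_i\le t}L_i$ boxes, each of volume at most $C2^{-tH(\bar\lambda+\omega)}$. Let $t\to\infty$. \epf

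\subsection{Initialization}
The next lemma reduces the design to the case of a known bound on the state.

\begin{lem}\label{init}
Consider a $P$-periodic schedule that can carry at least one bit per period. Suppose that a coding and control rule has the following property. When started at a multiple $t_s$ of $P$, with a number $r_0\ge\|u[t_s]\|$ known at both ends, it gives
\[
\|u[t]\|\le Cr_0e^{-\omega(t-t_s)},\qquad t\ge t_s,
\]
with $C$ independent of $\lambda$, $t_s$, $r_0$ and the state. Then the rule extends to an $\omega$-stabilizing coder-controller with the same schedule. The extension uses no measurement other than $y$.
\end{lem}

\pf Keep $U=0$ until $t_s$. By \eqref{obs} and $|\lambda|\le D$, a fixed multiple $\varrho$ of $\|y\|_{L^2(0,1)}$ satisfies $\|u[1]\|\le\varrho\le C\|u[0]\|$. If $\varrho=0$, the encoder sends zeros forever and $U$ stays zero.

Otherwise, the encoder sends zeros until time $1$, then a one, and then the integer $l=\lceil\log_2\varrho\rceil$ in a prefix code of length $O(\ln(2+|l|))$. The rule can start at a time $t_s\le C\ln(2+|l|)$, with $r_0=2^le^{Dt_s}$. For $t\ge1$ we get
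\[
e^{\omega t}\|u[t]\|\le C2^l(2+|l|)^C\le C(\varrho^{1/2}+\varrho^2).
\]
For $t\le1$ we have $\|u[t]\|\le e^D\|u[0]\|$. \epf

\section{Event-triggered Boundary Control}
Fix $\omega>0$ and $\nu>\bar\lambda+\omega$ with $\nu>\mu_1$. Let $N\ge1$ be the number of $\mu_n<\nu$. Choose $J\ge N$ such that
\begin{equation}\label{J}
\mu_{J+1}\ge2\nu-\mu_1,
\end{equation}
and put $m=J+N$. Each period of the scheme contains one reference pulse, $J$ probing pulses and $N$ cancelling pulses, followed by a long rest.

\begin{rmk}
Probing is needed because a stretch of output without zeros need not determine the state. Let $U=0$, and let $y_1,y_2$ be the outputs of two states for the same $\lambda$. Suppose that they have no zeros on an interval and agree at its left end. Adding $\frac{d}{dt}\ln(y_1/y_2)$ to the reactivity of the second state makes the two outputs identical there.
\end{rmk}

\subsection{Design of the pulses}
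The design is made on a model that does not contain $\lambda$. Given times $0=\tau_0<\tau_1<\cdots$, gains $k=(k_1,k_2,\dots)$ and $\psi\in E_J$, define for $t>0$
\begin{subequations}\label{model}
\begin{align}
v(t;k,\psi)&=S(t)\psi+\sum_{\tau_j<t}V_j\,b(t-\tau_j),\\
z(t;k,\psi)&=(S(t)\psi)(\xi)+\sum_{\tau_j<t}V_j\,g(t-\tau_j),\\
V_0&=1,\qquad V_j=k_j\,z(\tau_j;k,\psi).
\end{align}
\end{subequations}
Values at $\tau_j$ are thus taken before the $j$th impulse. The output $z$ is affine in $\psi$. Its linear part, denoted by $\tilde z(t;k,\psi)$, obeys \eqref{model} with $V_0=0$.

We use two elementary facts. First, a convergent series $\sum_na_ne^{-\mu_nt}$ is analytic, and it vanishes on an interval only if all $a_n$ vanish. Second, for distinct $\tau_j$, a finite sum $\sum_j\alpha_je^{\mu_n\tau_j}$ vanishes for all large $n$ only if all $\alpha_j$ vanish.

\begin{lem}\label{probe}
There are times $0<\tau_1<\bar\sigma_1<\cdots<\tau_J<\bar\sigma_J$ and gains $\bar k_1,\dots,\bar k_J$ such that
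\begin{enumerate}
\item $z(\tau_j;\bar k,0)\ne0$ for each $j$;
\item $z(\cdot\,;\bar k,0)$ has a simple zero at each $\bar\sigma_j$;
\item the $J$ functionals $\psi\mapsto\tilde z(\bar\sigma_j;\bar k,\psi)$ are linearly independent on $E_J$.
\end{enumerate}
\end{lem}

\pf Put $\bar\sigma_0=0$, and suppose that the first $j-1$ pulses have been chosen. Since $j-1<J$, some nonzero $\psi\in E_J$ is annihilated by the first $j-1$ functionals. For $t>\bar\sigma_{j-1}$, and with no further impulse, put
\[
p(t)=z(t;\bar k,0),\qquad \tilde p(t)=\tilde z(t;\bar k,\psi).
\]
Let $V_i$ and $\tilde V_i$ be the corresponding amplitudes.

For every $\tau>\bar\sigma_{j-1}$, the functions $p$, $\tilde p$ and $g(\cdot-\tau)$ are linearly independent on $(\tau,\infty)$. Indeed, suppose that $\alpha p+\beta\tilde p+\gamma g(\cdot-\tau)=0$. The coefficient of $e^{-\mu_nt}$, divided by $b_nc_n$, gives
\[
\beta\frac{\psi_n}{b_n}+\alpha+\sum_{i=1}^{j-1}(\alpha V_i+\beta\tilde V_i)e^{\mu_n\tau_i}+\gamma e^{\mu_n\tau}=0 .
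\]
For $n>J$ the first term is absent. Hence $\alpha=\gamma=0$ and $\beta\tilde V_i=0$ for all $i$. The equations with $n\le J$ then give $\beta=0$.

Choose $\tau_j>\bar\sigma_{j-1}$ with $p(\tau_j)\ne0$. By the independence just proved, none of the analytic functions
\begin{gather*}
g(t-\tau_j),\qquad p'(t)g(t-\tau_j)-p(t)g'(t-\tau_j),\\
\tilde p(t)p(\tau_j)-p(t)\tilde p(\tau_j)
\end{gather*}
vanishes identically on $(\tau_j,\infty)$. Choose $\bar\sigma_j>\tau_j$ at which all three are nonzero, and set
\[
\bar k_j=-\frac{p(\bar\sigma_j)}{p(\tau_j)\,g(\bar\sigma_j-\tau_j)} .
\]
With the new impulse, the output for the zero initial profile is $p(t)+\bar k_jp(\tau_j)g(t-\tau_j)$. It vanishes at $\bar\sigma_j$, and the zero is simple by the choice made for the second function. Moreover,
\[
\tilde z(\bar\sigma_j;\bar k,\psi)=\tilde p(\bar\sigma_j)-\tilde p(\tau_j)\frac{p(\bar\sigma_j)}{p(\tau_j)}\ne0 .
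\]
So the $j$th functional is independent of the earlier ones. \epf

The cancelling pulses are placed at
\[
\tau_{m+1-n}=T_0-n,\qquad n=N,\dots,1,
\]
where $T_0>\bar\sigma_J+N$ is chosen below. For $n\le N$ and a profile $v$, the system
\begin{equation}\label{vand}
e^{-\mu_in}v_i+b_i\sum_{l=1}^n\alpha_le^{-\mu_il}=0,\qquad i=1,\dots,n,
\end{equation}
has a unique solution, because its matrix is of Vandermonde type. Define the linear functional $F_n(v)=\alpha_n$. It is the first of $n$ impulses, one time unit apart, that annihilate the first $n$ modes of $v$.

\begin{lem}\label{cancel}
(a) Suppose that, in \eqref{model},
\[
V_{m+1-n}=F_n\big(v(T_0-n)\big)+e_n,\qquad n=1,\dots,N .
\]
Then $|v_i(T_0)|\le C\sum_{n\le i}|e_n|$ for $i\le N$, where $C$ depends only on $\varepsilon$, $q$ and $N$.

(b) The time $T_0$ and the gains $\bar k_{J+1},\dots,\bar k_m$ can be chosen so that, for $k=\bar k$ and $\psi=0$, all $e_n$ vanish and $z(\tau_j;\bar k,0)\ne0$ for $j=1,\dots,m$.
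\end{lem}

\pf (a) The mode $v_i(T_0)$ is a fixed linear function of $v(T_0-i)$ and $e_1,\dots,e_i$. It suffices to show that it vanishes when $e_1=\cdots=e_i=0$. In that case the impulse at $T_0-i$ begins the sequence that annihilates the first $i$ modes. For $n<i$, the last $n$ terms of this sequence annihilate the first $n$ modes. By uniqueness in \eqref{vand}, they are the impulses that $F_n,\dots,F_1$ select. Hence $v_i(T_0)=0$.

(b) Apply the cancelling impulses with $e_n=0$ and $\psi=0$. The output at $T_0-n$ has the form $\sum_i\gamma_{n,i}v_i(T_0-N)$, with coefficients independent of $T_0$. The functionals $F_1,\dots,F_N$ involve only the first $N$ modes, so $\gamma_{n,i}=c_ie^{-\mu_i(N-n)}\ne0$ for $i>N$. Furthermore,
\[
v_i(T_0-N)=b_i\Big(\sum_{j=0}^JV_je^{\mu_i\tau_j}\Big)e^{-\mu_i(T_0-N)},
\]
and the bracket is nonzero for infinitely many $i$, because $V_0=1$. Each of the $N$ outputs is therefore a nonzero analytic function of $T_0$. Choose $T_0$ outside their zero sets, and put $\bar k_j=V_j/z(\tau_j)$ for $j>J$. \epf

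Next we fix windows $I_j=[\bar\sigma_j-d,\bar\sigma_j+d]\subset(\tau_j,\tau_{j+1})$ for $j\le J$, and set
\[
\mathcal T=\{\tau_1,\dots,\tau_m,T_0\}\cup I_1\cup\cdots\cup I_J .
\]
We take $d$ so small that each $t\in\mathcal T$ exceeds every earlier $\tau_i$ by at least $d$. By Lemmas~\ref{probe} and~\ref{cancel} and continuity, we may decrease $d$ and then find $a_0>0$ with the following properties. Whenever $\max_j|k_j-\bar k_j|\le a_0$, $\psi\in E_J$ and $\|\psi\|\le a_0$:
\begin{itemize}
\item[(P1)] $|z(\tau_j;k,\psi)|\ge a_0$ for $j=1,\dots,m$.
\item[(P2)] At the two ends of each $I_j$, the values of $z(\cdot\,;k,\psi)$ have opposite signs and modulus at least $a_0$.
\item[(P3)] $\max_j|\tilde z(\sigma_j;k,\psi')|\ge a_0\|\psi'\|$ for all $\psi'\in E_J$ and all choices of $\sigma_j\in I_j$.
\end{itemize}

\subsection{The closed loop}
Two parameters remain: a small $a>0$ and a long rest time $T$. Put $P=T_0+T$ and
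\begin{equation}
\kappa_n=e^{-(\nu-\mu_n)T},\qquad n=1,\dots,N .
\end{equation}
Thus $\kappa_1<\cdots<\kappa_N$, and we take $T$ so large that $\kappa_1<d/4$.

\begin{dfn}\label{scheme}
Time is counted from the start of the current period, and both ends hold a scale $r>0$. The strategy consists of the following rules.
\begin{enumerate}
\item (The control action) Put $W_0=1$. For $j=1,\dots,m$, the encoder sends a number $W_j$ at time $\tau_j$. The decoder applies
\[
U(t)=rW_j/\kappa_1,\qquad t\in[\tau_j+\kappa_1,\tau_j+2\kappa_1),
\]
for $j=0,\dots,m$, and $U=0$ at all other times. The encoder records the realized gains
\begin{equation}\label{gain}
k_j=rW_j/y(\tau_j),\qquad j\ge1 .
\end{equation}
\item (Probing) For $1\le j\le J$, $W_j$ is a multiple of $a$ nearest to $\bar k_jy(\tau_j)/r$.
\item (The event-trigger) The encoder records
\[
\sigma_j=\min\{t\in I_j\mid y(t)=0\},\qquad j=1,\dots,J .
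\]
It then finds $\hat\psi\in E_J$ from the $J$ affine equations $z(\sigma_j;k,\hat\psi)=0$.
\item (Cancelling) For $j=m+1-n$, $n=N,\dots,1$, $W_j$ is a multiple of $\kappa_n$ nearest to $k_j^*y(\tau_j)/r$, where
\[
k_j^*=F_n\big(v(\tau_j;k,\hat\psi)\big)\big/z(\tau_j;k,\hat\psi).
\]
\item (Rescaling) At time $P$, both ends replace $r$ by $e^{-\omega P}r$.
\end{enumerate}
\end{dfn}

Each step uses only gains that have already been realized. In the rest of this section, $C$ is independent of $a$, $T$, $r$, $\lambda$ and the state.

\begin{lem}\label{period}
There is $a>0$ such that the following holds for all large $T$. If $\psi=u[0]/r$ satisfies
\begin{equation}\label{inv}
\|\psi\|\le a,\qquad\|\psi-\Pi_J\psi\|\le\kappa_1,
\end{equation}
then all steps of Definition~\ref{scheme} are well defined and $|W_j|\le C$. Moreover, $u[P]/(e^{-\omega P}r)$ again satisfies \eqref{inv}.
\end{lem}

\pf We first compare the plant with the model. Define
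\[
w(t)=\frac{u[t]}{r\Theta(t,0)},\qquad\zeta(t)=\frac{y(t)}{r\Theta(t,0)},
\]
and $V_j'=W_j/\Theta(\tau_j,0)$. Then $V_0'=1$. By \eqref{gain}, the unknown factor $\Theta$ cancels exactly:
\begin{equation}\label{key}
V_j'=k_j\zeta(\tau_j),\qquad j\ge1 .
\end{equation}
During the $j$th pulse, $\Theta(s,0)/\Theta(\tau_j,0)=1+O(\kappa_1)$. The functions $b$ and $g$ are Lipschitz on $[d/2,T_0]$. Hence \eqref{mild} and \eqref{inv} give, for $t\in\mathcal T$,
\[
\Big\|w(t)-S(t)\Pi_J\psi-\sum_{\tau_j<t}V_j'b(t-\tau_j)\Big\|\le C\kappa_1\sum_{\tau_j<t}|V_j'|,
\]
together with the analogous bound for $\zeta$. We compare \eqref{key} with \eqref{model}, one pulse at a time. This yields
\begin{equation}\label{close}
\|w(t)-v(t;k,\Pi_J\psi)\|+|\zeta(t)-z(t;k,\Pi_J\psi)|\le C\kappa_1
\end{equation}
for $t\in\mathcal T$, provided that the gains realized before $t$ are within $a_0$ of $\bar k$. In that case (P1) also gives, for $a\le a_0$ and large $T$,
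\begin{equation}\label{ysize}
1/C\le|y(\tau_j)|/r\le C .
\end{equation}

Consider the probing pulses. By \eqref{ysize}, $|k_j-\bar k_j|\le Ca$. For small $a$, the proviso of \eqref{close} therefore passes from each of these pulses to the next. By (P2) and \eqref{close}, $y$ changes sign on each $I_j$, so $\sigma_j$ exists. Since $\zeta(\sigma_j)=0$, we have $|z(\sigma_j;k,\Pi_J\psi)|\le C\kappa_1$. By (P3), $\hat\psi$ exists, is unique, and satisfies
\begin{equation}\label{est}
\|\hat\psi-\Pi_J\psi\|\le C\kappa_1 .
\end{equation}

Now let $j=m+1-n$ be a cancelling pulse. By (P1), $k_j^*$ is a Lipschitz function of $(k_1,\dots,k_{j-1},\hat\psi)$ near $(\bar k,0)$. By Lemma~\ref{cancel}(b), it equals $\bar k_j$ at that point. By \eqref{ysize}, $|k_j-k_j^*|\le C\kappa_n$. Induction over the $N$ cancelling pulses gives
\[
|k_j-\bar k_j|\le C(a+\kappa_N).
\]
We fix $a$ small and take $T$ large, so that these bounds and $\|\hat\psi\|$ are below $a_0$. Then \eqref{close} holds on all of $\mathcal T$, and $|W_j|\le C$.

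By \eqref{est} and $\kappa_1\le\kappa_n$, the $j$th amplitude of the model with initial profile $\Pi_J\psi$ is
\begin{align*}
k_jz(\tau_j;k,\Pi_J\psi)&=k_j^*z(\tau_j;k,\hat\psi)+O(\kappa_n)\\
&=F_n\big(v(\tau_j;k,\Pi_J\psi)\big)+O(\kappa_n).
\end{align*}
Lemma~\ref{cancel}(a) and \eqref{close} now give
\begin{equation}\label{end}
\|w(T_0)\|\le C,\qquad|w_i(T_0)|\le C\kappa_i\quad(i\le N).
\end{equation}

Finally, the input is zero on $[T_0,P]$. The rescaled state at time $P$ is therefore
\[
\psi^{\rm new}=e^{\omega P}\Theta(P,0)S(T)w(T_0).
\]
Put $\gamma=\nu-\bar\lambda-\omega>0$. Assumption~\ref{A1} gives
\[
|\psi_i^{\rm new}|\le Ce^{-\gamma T}e^{(\nu-\mu_i)T}|w_i(T_0)| .
\]
The factor $e^{(\nu-\mu_i)T}$ equals $1/\kappa_i$ for $i\le N$ and is at most $1$ for $i>N$. By \eqref{J}, it is at most $\kappa_1$ for $i>J$. Together with \eqref{end}, this shows that
\[
\|\psi^{\rm new}\|\le Ce^{-\gamma T},\quad
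\|\psi^{\rm new}-\Pi_J\psi^{\rm new}\|\le Ce^{-\gamma T}\kappa_1 .
\]
So \eqref{inv} is restored when $T$ is large. \epf

\begin{thme}\label{main}
Consider \eqref{plant} under Assumption~\ref{A1}, with $\xi=0$ or $\xi=1$, and let $\omega>0$. The infimum of the data rates of $\omega$-stabilizing coder-controllers that measure only $y$ is
\begin{equation}\label{formula}
R^*=\frac1{\ln2}\sum_{n\ge1}(\bar\lambda+\omega-\mu_n)^+ .
\end{equation}
For every $\eta>0$, a rate at most $R^*+\eta$ is achieved with a periodic schedule and a piecewise constant input that has a uniform minimal dwell-time. After the initialization, the input updates, output samples and zero crossings together number fewer than $\eta$ per unit time on average.
\end{thme}

\pf Proposition~\ref{lower} gives the lower bound. If $\bar\lambda+\omega\le\mu_1$, then $U=0$ is $\omega$-stabilizing and no information need be sent. Otherwise choose $\nu>\bar\lambda+\omega$ with $H(\nu)<R^*+\eta/2$, and use Definition~\ref{scheme}.

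Given $r_0\ge\|u[t_s]\|$, start with $r=r_0/\min\{a,\kappa_1\}$. Then \eqref{inv} holds, and by Lemma~\ref{period} it holds at the start of every later period. Within a period, \eqref{mild} bounds $\|u[t]\|$ by $r$ times a constant that depends on $T$. The scale $r$ decreases by the factor $e^{-\omega P}$ per period. Lemma~\ref{init} therefore gives an $\omega$-stabilizing coder-controller.

Since $|W_j|\le C$, a probing symbol takes at most $C/a$ values. The cancelling symbol of precision $\kappa_n$ takes at most $C/\kappa_n$ values. Hence
\[
R\le\frac{TH(\nu)+J\log_2(1/a)+C}{T_0+T},
\]
which is below $R^*+\eta$ for large $T$. Input updates are at least $\kappa_1$ apart. Each period contains at most $2(m+1)$ updates, $m$ samples and $J$ recorded crossings, and these numbers do not depend on $T$. \epf

\begin{rmk}\label{price}
The optimal rate is approached as $T\to\infty$. The pulse width $\kappa_1$ and the tolerated transmission time then become exponentially small, and the pulses become correspondingly tall. Theorem~\ref{main} is a statement about the average rate, and gives no useful bound on the peak rate or the overshoot.
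\end{rmk}

\section{Zero-order Hold over a Serial Link}
We now exclude bursts and pulses. The encoder measures the full state at the times $kh$, as in the full-state setting of \cite{source}. Each sample is coded by $B$ bits. They are sent one at a time during $[kh,(k+1)h]$ and cannot be used before $(k+1)h$. The input is constant on each sampling interval. We call this a \emph{serial coder-controller}. Its rate is $B/h$.

In this section $\bar\lambda=D$ and $D_0=0$. The numbers $\varepsilon,q,\omega$ are fixed, $D$ is large, and $C$ does not depend on $D$.

Let $N$ be the least integer for which
\[
\nu:=(\mu_N+\mu_{N+1})/2\ge D+\omega,
\]
and put $p_n=\nu-\mu_n$. By \eqref{beta}, we have $\nu=D+O(\sqrt D)$ and $|p_{N+1}|,|p_{N+2}|\le Cp_N$. Also, $H(\nu)$ and $H(D+\omega)$ are both equal to
\begin{equation}\label{weyl}
\frac{2D^{3/2}}{3\pi\sqrt\varepsilon\,\ln2}+O(D).
\end{equation}
Set
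\begin{equation}
A=\frac{\ln D}{60},\qquad h=\frac{A}{p_1+\cdots+p_N},\qquad\rho_n=e^{p_nh}.
\end{equation}
Then $Dh\le CAD^{-1/2}$ and $\rho_1\cdots\rho_N=e^A$.

Let $Z=\operatorname{diag}(\rho_1,\dots,\rho_{N+2})$, $\mathbf b=(b_1,\dots,b_{N+2})^\top$ and $\Gamma=\int_0^1Z^\sigma\mathbf b\,d\sigma$. The $\rho_n$ are distinct and no entry of $\Gamma$ vanishes. So there is a row vector $K$ for which $M=Z+\Gamma K$ has the characteristic polynomial $z^2\prod_{n\le N}(z-1/\rho_n)$.

\begin{lem}\label{ell}
For large $D$,
\begin{align}
\ell&:=\sum_{j\ge0}|KM^j\Gamma|\le C(1+A)e^A,\label{l1}\\
\ell'&:=\sup_{0\le\sigma\le1}\sum_{j\ge0}|KM^jZ^\sigma\mathbf b|\le C(1+A)e^{25A}.\label{l2}
\end{align}
\end{lem}

The proof is given in Appendix A.

\begin{thme}\label{serial}
Fix $\varepsilon,\omega>0$ and $q\ge0$. For all sufficiently large $D$, there is a serial coder-controller with full-state measurement that is $\omega$-stabilizing for all measurable $|\lambda|\le D$ and has rate
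\[
R\le\Big(1+C\,\frac{\ln\ln D}{\ln D}\Big)H(D+\omega).
\]
Consequently, the infimal serial rate is asymptotic to $2D^{3/2}/(3\pi\sqrt\varepsilon\ln2)$ as $D\to\infty$.
\end{thme}

\pf By Lemma~\ref{init}, we may start at time zero with a known bound $r_0\ge\|u[0]\|$. For a scale $r>0$ and integers $W_k$, put
\begin{align*}
X_k&=r^{-1}e^{(\nu-D)kh}\big(u_n(kh)\big)_{n\le N+2},\\
U(t)&=re^{-(\nu-D)kh}W_k/h,\qquad t\in[kh,(k+1)h).
\end{align*}
Integrating the modal equations over one interval gives
\begin{equation}\label{disc}
X_{k+1}=\theta_k\big(ZX_k+\Gamma W_k+\Delta_kW_k\big).
\end{equation}
Here $\theta_k=e^{-Dh}\Theta((k+1)h,kh)\in[e^{-2Dh},1]$ and
\[
\Delta_k=\int_0^1\eta_k(\sigma)Z^\sigma\mathbf b\,d\sigma,\qquad|\eta_k(\sigma)|\le CDh .
\]
The function $\eta_k$ is scalar, because $\lambda$ acts on all modes through the same factor.

Take $W_0=0$. At time $kh$, the encoder rounds $K(ZX_k+\Gamma W_k)$ to a nearest integer $W_{k+1}$ and sends it. The matrix $M$ is stable, so we can choose $r$, a multiple of $r_0$ depending on $D$, such that $\sup_j|KM^jX_0|\le1$.

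Let $e_k=W_k-KX_k$ and $L=\ell+3$. We claim that $|e_k|\le1$ and $|W_k|\le L$ for all $k$. This is true for $k=0$. Suppose that it is true for all indices below $k$. Equation \eqref{disc} reads
\begin{equation}\label{cl}
X_{i+1}=\theta_i(MX_i+\Gamma e_i+\Delta_iW_i).
\end{equation}
The $\theta_i$ are scalars in $(0,1]$, so iterating \eqref{cl} gives
\[
|KX_k|\le1+\ell+CDh\,\ell'L .
\]
The number rounded to obtain $W_k$ is $KX_k/\theta_{k-1}-K\Delta_{k-1}W_{k-1}$. Hence
\[
|e_k|\le\tfrac12+CDh|KX_k|+CDh\,\ell'L .
\]
By Lemma~\ref{ell},
\[
Dh(1+\ell')L\le C(1+A)^3D^{26/60-1/2}\to0 .
\]
For large $D$ we obtain $|KX_k|\le\ell+2$ and $|e_k|\le1$. Thus $|W_k|\le L$, and the claim follows.

By \eqref{cl} and the stability of $M$, the sequence $X_k$ is bounded. The modes $n>N+2$ have $\mu_n>\nu$, and $\sum_{n>N+2}b_n^2/(\mu_n-\nu)^2<\infty$. They are driven by an input that decays like $e^{-(\nu-D)t}$. Therefore
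\[
\|u[t]\|\le C_D\,r_0e^{-(\nu-D)t}
\]
for a constant $C_D$ depending on $D$, and $\nu-D\ge\omega$.

It suffices to send $B=\lceil\log_2(2L+1)\rceil$ bits per sample. By \eqref{l1},
\[
\frac Bh\le H(\nu)\,\frac{A+\ln(1+A)+C}{A}.
\]
Together with \eqref{weyl} and Proposition~\ref{lower}, this proves both statements. \epf

\section{Numerical Example}
We evaluate \eqref{formula} for the parameters $\varepsilon=1$ and $q=3$ used in \cite{source}. From \eqref{beta}, the first four eigenvalues are approximately $1.422$, $14.507$, $44.944$ and $94.56$. The rates below are the limits of $R^*$ as $\omega\to0$.

For the class $|\lambda|\le3$, which contains the example of \cite{source}, the threshold is about $2.28$ bits per unit time. For $|\lambda|\le50$ there are three unstable modes, and the threshold is about $128.6$ bits per unit time. If $|\lambda|\le50$ but Assumption~\ref{A1} holds with $\bar\lambda=3$, the threshold returns to $2.28$, for any $D_0$. These values come from the formula, not from a simulation.

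\section{Conclusion}
We have found the minimal average data rate for boundary stabilization of a reaction-diffusion PDE with an unknown, bounded, spatially uniform reactivity and one noise-free boundary sensor. It equals the rate for the worst constant reactivity in the class. Zero crossings of the output allow the encoder to approach this rate without a model of $\lambda$. With full-state measurement, a serial link and a zero-order hold attain it asymptotically for large reactivity bounds. We have not determined whether a serial link costs strictly more for fixed $D$, or whether periodic sampling of the output at a fixed period can replace the event trigger.

\section*{Appendix A\\Proof of Lemma~\ref{ell}}
Define $\Psi(z)=\det(z-Z)/\det(z-M)$, that is,
\[
\Psi(z)=\frac{(z-\rho_{N+1})(z-\rho_{N+2})}{z^2}\prod_{n\le N}\frac{z-\rho_n}{z-1/\rho_n}.
\]
Since $M-Z$ has rank one,
\begin{equation}\label{res}
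\begin{split}
K(z-Z)^{-1}\Gamma&=1-1/\Psi(z),\\
K(z-M)^{-1}&=\Psi(z)K(z-Z)^{-1}.
\end{split}
\end{equation}
If $G(z)=\sum_{j\ge0}G_jz^{-j-1}$ is holomorphic near $|z|\ge1$, then the Cauchy--Schwarz inequality and Parseval's identity give
\begin{equation}\label{wiener}
\sum_j|G_j|\le2\max_{|z|=1}|G'(z)| .
\end{equation}

Let $|z|=1$. The $n$th factor in the product has modulus $\rho_n$. Its logarithmic derivative has modulus
\[
\frac{1-\rho_n^{-2}}{|z-1/\rho_n|^2}\le\frac{2p_nh}{|z-1/\rho_n|^2}.
\]
For $\rho\in[\frac12,1]$, the quantity $|z-\rho|$ is comparable to $|z-1|+1-\rho$. Since $|p_{N+1}|,|p_{N+2}|\le Cp_n$ for $n\le N$, it follows that
\[
|z-\rho_{N+1}|\,|z-\rho_{N+2}|\le C|z-1/\rho_n|^2 .
\]
Summing over $n$, we obtain
\begin{equation}\label{psi}
|\Psi(z)|+|\Psi'(z)|\le C(1+A)e^A,\qquad|z|=1 .
\end{equation}
By \eqref{res}, $K(z-M)^{-1}\Gamma=\Psi(z)-1$. Thus \eqref{wiener} proves \eqref{l1}.

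For large $D$, all $\rho_n$ with $n\le N+2$ lie within $1/8$ of $1$, and $\rho_n-1/\rho_n\le3p_nh$ for $n\le N$. On the circle $|s-1|=1/4$ we therefore have
\[
|1/\Psi(s)|\le100\prod_{n\le N}(1+24p_nh)\le100e^{24A}.
\]
Cauchy's formula and \eqref{res} then give
\begin{equation}\label{calc}
|K\chi(Z)\Gamma|\le Ce^{24A}\max_{|s-1|=1/4}|\chi(s)|
\end{equation}
for every $\chi$ holomorphic near the disc $|s-1|\le1/4$.

Write $Z^\sigma\mathbf b=f(Z)\Gamma$, where $f(s)=s^\sigma\ln s/(s-1)$. This function is holomorphic in $|s-1|<1$ and bounded on $|s-1|\le3/4$, uniformly in $\sigma\in[0,1]$. Put $G(z)=K(z-M)^{-1}f(Z)\Gamma$ and let $|z|=1$. For $|z-1|\ge1/2$, we use \eqref{res} to write
\[
G(z)=\Psi(z)K\chi_z(Z)\Gamma,\qquad\chi_z(s)=\frac{f(s)}{z-s}.
\]
For $|z-1|\le1/2$, we write instead
\begin{align*}
G(z)&=f(z)(\Psi(z)-1)+\Psi(z)K\chi_z(Z)\Gamma,\\
\chi_z(s)&=\frac{f(s)-f(z)}{z-s}.
\end{align*}
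In both cases $\chi_z$ and $\partial_z\chi_z$ are holomorphic in $s$ and uniformly bounded on $|s-1|\le1/4$. By \eqref{psi} and \eqref{calc}, $|G'(z)|\le C(1+A)e^{25A}$ on the unit circle. Now \eqref{wiener} proves \eqref{l2}. \epf

\begin{thebibliography}{99}
\bibitem{heemels} W.~P.~M.~H. Heemels, K.~H. Johansson, and P.~Tabuada, ``An introduction to event-triggered and self-triggered control,'' in \emph{Proc. IEEE CDC}, 2012.
\bibitem{espitia} N.~Espitia, I.~Karafyllis, and M.~Krstic, ``Event-triggered boundary control of constant-parameter reaction-diffusion PDEs: A small-gain approach,'' \emph{Automatica}, vol.~128, 2021.
\bibitem{observer} B.~Rathnayake, M.~Diagne, N.~Espitia, and I.~Karafyllis, ``Observer-based event-triggered boundary control of a class of reaction-diffusion PDEs,'' \emph{IEEE Trans. Autom. Control}, vol.~67, 2022.
\bibitem{baloul} N.~Baloul, L.~Baudouin, S.~Ervedoza, T.~Liard, and P.~Lissy, ``Observer-based event-triggered control of infinite-dimensional linear systems,'' arXiv:2610.37069, 2026.
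\bibitem{yuan} H.~Yuan, J.~Wang, and M.~Diagne, ``Switched event-triggered adaptive control of reaction-diffusion PDE-ODE with neural operator implementation,'' arXiv:2606.02114, 2026.
\bibitem{smyshlyaev} A.~Smyshlyaev and M.~Krstic, ``On control design for PDEs with space-dependent diffusivity or time-dependent reactivity,'' \emph{Automatica}, vol.~41, 2005.
\bibitem{scheduling} I.~Karafyllis, N.~Espitia, and M.~Krstic, ``Event-triggered gain scheduling of reaction-diffusion PDEs,'' \emph{SIAM J. Control Optim.}, vol.~59, 2021.
\bibitem{chen} Q.~Chen, J.~Zheng, and G.~Zhu, ``Exponential stabilization and continuous dependence of solutions on initial data in different norms for space-time-varying linear parabolic PDEs,'' arXiv:2207.00914, 2022.
\bibitem{source} B.~Rathnayake and M.~Diagne, ``Event-triggered boundary control of a class of reaction-diffusion PDEs with time-dependent reactivity,'' arXiv:2304.13322, 2023.
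\bibitem{nair} G.~N. Nair and R.~J. Evans, ``Exponential stabilisability of finite-dimensional linear systems with limited data rates,'' \emph{Automatica}, vol.~39, 2003.
\bibitem{tatikonda} S.~Tatikonda and S.~Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.
\bibitem{hoock} A.-M. Hoock, ``Topological and invariance entropy for infinite-dimensional linear systems,'' \emph{J. Dyn. Control Syst.}, vol.~20, 2014.
\bibitem{martins} N.~C. Martins, M.~A. Dahleh, and N.~Elia, ``Feedback stabilization of uncertain systems in the presence of a direct link,'' \emph{IEEE Trans. Autom. Control}, vol.~51, 2006.
\bibitem{okano} K.~Okano and H.~Ishii, ``Stabilization of uncertain systems with finite data rates and Markovian packet losses,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~1, 2014.
\bibitem{brockett} R.~W. Brockett and D.~Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~45, 2000.
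\bibitem{artstein} Z.~Artstein and G.~Weiss, ``State nullification by memoryless output feedback,'' \emph{Math. Control Signals Systems}, vol.~17, 2005.
\bibitem{kofman} E.~Kofman and J.~H. Braslavsky, ``Level crossing sampling in feedback stabilization under data-rate constraints,'' in \emph{Proc. IEEE CDC}, 2006.
\bibitem{khojasteh} M.~J. Khojasteh, P.~Tallapragada, J.~Cort\'es, and M.~Franceschetti, ``The value of timing information in event-triggered control,'' \emph{IEEE Trans. Autom. Control}, vol.~65, 2020.
\bibitem{braslavsky} J.~H. Braslavsky, R.~H. Middleton, and J.~S. Freudenberg, ``Feedback stabilization over signal-to-noise ratio constrained channels,'' \emph{IEEE Trans. Autom. Control}, vol.~52, 2007.
\bibitem{gunturk} C.~S. G\"unt\"urk, ``One-bit sigma-delta quantization with exponential accuracy,'' \emph{Comm. Pure Appl. Math.}, vol.~56, 2003.
\bibitem{fattorini} H.~O. Fattorini and D.~L. Russell, ``Exact controllability theorems for linear parabolic equations in one space dimension,'' \emph{Arch. Rational Mech. Anal.}, vol.~43, 1971.
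\end{thebibliography}
\end{document}
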